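\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fn}{\mathfrak n}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\de}{\mathrm d}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bef}{\boldsymbol f}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bv}{\boldsymbol v}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
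\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title[Gait controllability by amplitude modulation]{Gait controllability by amplitude modulation of fixed strokes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider driftless locomotion systems on a connected Lie group $G$, with constant coefficients in the shape equation, under the Lie bracket condition from which Gidoni, Morandotti, and Zoppello obtained gait controllability. We prove that every position can then be reached by repeating $\max\{1,\dim\fg/[\fg,\fg]\}$ fixed generic strokes, forward or backward, changing only their amplitude from cycle to cycle. This number is optimal for every $G$, and for each analytic system we determine the exact minimum. On $\SE(2)$ and $\SE(3)$ a single stroke, never reversed, is enough. We also characterize the families of strokes that work for all such systems at once; circular strokes are one of them. The results are applied to four length-changing two-link swimmers, actuated by only two controls.
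\end{abstract}

\maketitle

\section{Introduction}

A microswimmer advances by repeating a cycle of shape changes, and by the Scallop Theorem \cite{Purcell} the cycle must not be reciprocal. The search for minimal swimmers usually concerns the number of shape parameters. There is a second kind of economy, which matters when actuation is hard to program: the number of different strokes that the swimmer must be able to perform. A device that beats with a fixed waveform, and can only beat more or less widely, is much simpler than one that can follow any loop in its shape space. In this paper we ask whether such a device can still go everywhere.

The state of a locomotor consists of a shape $s$ and of a position $g$ in a Lie group $G$, with Lie algebra $\fg$. Each closed loop of shapes produces a displacement in $G$, its \emph{geometric phase} \cite{KM}. Gidoni, Morandotti, and Zoppello \cite{GMZ} call a system \emph{gait controllable} when every element of $G$ is a geometric phase. Their main theorem states that this is the case if the shape equation has constant coefficients and the brackets of length at least two of the control fields span $\fg$. Its proof uses a different nested loop for each vector of a basis of $\fg$. They apply it to four two-link swimmers whose links change length.

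The determination of the set of all phases is a question about holonomy groups. It is answered by the Ambrose--Singer theorem and its analytic version \cite[Chapter~II]{KN}, and by the extension in \cite{CGJK} to nonholonomic shape equations. These results place no restriction on the loops. Steering methods based on sinusoids \cite{MS,CJL,GK} do restrict the controls, but choose frequencies and coefficients according to the direction or target to be reached. At the opposite extreme, the iteration of one fixed gait gives only quasi-periodic or drifting motions \cite{FPZ}, and cannot fill a non-abelian group. Between these lie finite libraries of motion primitives \cite{FDF}, and results on the generation of groups by few elements, such as Kuranishi's theorem for semisimple groups \cite{Kur}. In those results the generators are chosen independently of one another, whereas the phases of one waveform at different amplitudes cannot be assumed to be independent.

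We keep the hypotheses of \cite{GMZ} and strengthen the conclusion. Theorem~\ref{th:main} shows that
\[
\max\{1,\dim \fg/[\fg,\fg]\}
\]
generic waveforms suffice, with the amplitude as the only continuous parameter, however long the brackets needed to span $\fg$ may be. The bound is attained on every connected Lie group (Example~\ref{ex:sharp}), and for an analytic system the theorem gives the exact minimum. For rigid motions of the plane or of space \emph{one} waveform is enough, and it never has to be run backward. Theorem~\ref{th:universal} treats the case in which the strokes must be chosen before the system is known. In particular, it shows that nested loops can always be replaced by circles. To our knowledge both statements are new.

The main step is to expand the phase in powers of the amplitude, and to prove that the coefficients can be prescribed independently within explicit subspaces of $\fg$. Grading brackets by powers of a scale factor is an idea used in ensemble control \cite{LK}. The passage from brackets to products of phases is Krener's argument \cite{Krener}, in the discrete-time form of \cite{JS}.

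Finally, we return to the swimmers of \cite{GMZ}. There, three of the models use three controls, and the ratio of the drag coefficients is taken in $(1,2]$. We show that the angle and the length of one link suffice, for every ratio at least~$1$, except for sliding links with isotropic drag. Each of these swimmers can be steered by the amplitude of a single stroke, which at generic shapes can be taken circular. Related two-parameter swimmers are analyzed in \cite{IHM}, and locomotion of extensible bodies under isotropic drag goes back to \cite{PL}.

Section~\ref{sec:control} contains the general theorems, their proofs, and the examples showing optimality. Section~\ref{sec:mech} derives the equations of motion of the swimmers, and Section~\ref{sec:models} establishes their controllability. Section~\ref{sec:disc} discusses the limits of the results.

\section{Gait controllability with fixed waveforms}\label{sec:control}

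Let $\cS\subset\R^n$ be open and let $G$ be a connected Lie group of dimension $d\geq1$, with identity $e$. We use matrix notation for translations in $G$. We study the system
\begin{equation}\label{system}
\dot s=Fu,\qquad \dot g=g\sum_{i=1}^m\xi_i(s)u_i,
\end{equation}
where $F\in\R^{n\times m}$ is constant, the maps $\xi_i\colon\cS\to\fg$ are smooth, and the control $u$ is bounded and measurable. We call the system \emph{analytic} if the $\xi_i$ are real analytic. It is \emph{gait controllable at} $s^\star\in\cS$ if $(s^\star,e)$ can be steered to $(s^\star,g)$ for every $g\in G$. By left invariance, the choice of $e$ as starting position is immaterial.

Fix $s^\star$. For $x\in\R^m$ near $0$, put $A_i(x)=\xi_i(s^\star+Fx)$ and $A=\sum_iA_i\,\de x_i$, and let
\[
\Omega_{ij}=\partial_iA_j-\partial_jA_i+[A_i,A_j],\qquad \nabla_i=\partial_i+[A_i,\,\cdot\,].
\]
The brackets of length $k\geq2$ of the control fields have no shape component, and at $(s^\star,e)$ they span
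\[
\fh_k(s^\star)=\spann\{\nabla_{i_1}\cdots\nabla_{i_{k-2}}\Omega_{ij}(0)\}\subset\fg .
\]
By \cite[Theorem~2.10]{GMZ}, system \eqref{system} is gait controllable at $s^\star$ provided that
\begin{equation}\label{H}
\fg=\fh_2(s^\star)+\fh_3(s^\star)+\cdots .
\end{equation}
We do not require this sum to be direct.

A \emph{waveform} is a function $u\in L^\infty([0,1];\R^m)$ with zero mean, and its \emph{loop} is $x_u(t)=\int_0^tu$. We denote by $\cW$ the space of waveforms, with the $L^1$ norm. An amplitude $\lambda>0$ is \emph{admissible} for $u$ if $s^\star+\mu Fx_u(t)\in\cS$ for all $\mu\in[0,\lambda]$ and $t\in[0,1]$. All amplitudes below are understood to be admissible. The \emph{stroke} $\lambda u$ steers $(s^\star,g)$ to $(s^\star,g\,\Phi(\lambda u))$, where $\Phi(\lambda u)\in G$ is its phase. The map $\lambda\mapsto\Phi(\lambda u)$ is smooth up to $\lambda=0$, and analytic if the system is. Concatenating loops multiplies their phases, and running a loop backward inverts its phase.

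\begin{definition}\label{def:steer}
A set $\Gamma\subset\cW$ is \emph{steering} at $s^\star$ if, for every $\varepsilon>0$, each element of $G$ is a finite product of factors $\Phi(\lambda u)^{\pm1}$ with $u\in\Gamma$ and $0<\lambda<\varepsilon$. It is \emph{forward steering} if this can be done without inverse factors.
\end{definition}

Plainly, the existence of a steering set implies gait controllability at $s^\star$. The size of a steering set is governed by the abelianization of $\fg$. Let $\pi\colon\fg\to\fg/[\fg,\fg]$ be the projection, and let $b=\dim\fg/[\fg,\fg]$.

\begin{definition}\label{def:r}
Assume \eqref{H}. We denote by $r_\star$ the least integer $r\geq1$ for which one can choose $r$ vectors in each space $\pi(\fh_k(s^\star))$, $k\geq2$, so that all the chosen vectors together span $\fg/[\fg,\fg]$.
\end{definition}

By \eqref{H}, a basis of $\fg/[\fg,\fg]$ can be extracted from the union of these spaces. Hence
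\[
1\leq r_\star\leq\max\{1,b\}.
\]
We say that $G$ is of \emph{Euclidean type} if $G=K\ltimes\R^p$, $p\geq0$, where $K$ is compact and connected and acts linearly with no non-zero fixed vector. This class contains the compact connected groups and the groups $\SE(p)$, $p\geq2$. Our main result is the following.

\begin{theorem}\label{th:main}
Assume that system \eqref{system} satisfies \eqref{H} at $s^\star$, and let $r\geq r_\star$; for instance, $r=\max\{1,b\}$. There is an open and dense set $\mathcal G\subset\cW^r$, which for every sufficiently large $M$ contains almost every $r$-tuple of zero-mean trigonometric polynomials of degree at most $M$, such that each $(u_1,\dots,u_r)\in\mathcal G$ has the following properties.
\begin{enumerate}
\item[(a)] The set $\{u_1,\dots,u_r\}$ is steering. For every $\varepsilon>0$, the products of $2d$ factors as in Definition~\ref{def:steer} cover a neighborhood of $e$.
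\item[(b)] If $G$ is of Euclidean type, the set is forward steering. For any $G$, it becomes forward steering after one suitable waveform is added.
\item[(c)] If the system is analytic, then in (a) and (b) the range $(0,\varepsilon)$ can be replaced by any non-empty open interval of amplitudes admissible for $u_1,\dots,u_r$.
\end{enumerate}
Conversely, if the system is analytic, no set of fewer than $r_\star$ waveforms is steering.
\end{theorem}

Since $b=1$ for $\SE(2)$, and $b=0$ for $\SE(p)$ with $p\geq3$, we obtain the case of interest for swimming.

\begin{corollary}\label{cor:SE}
Let $G=\SE(p)$, $p\geq2$, and assume \eqref{H}. For every waveform $u$ in an open and dense subset of $\cW$, each position can be reached by repeating $u$ forward, with a suitable amplitude at each cycle. The amplitudes can be kept arbitrarily small or, if the system is analytic, within any prescribed open interval of admissible values.
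\end{corollary}

The proof of Theorem~\ref{th:main} requires four lemmas. The first one reduces controllability to a statement on Taylor coefficients.

\begin{lemma}\label{lem:products}
Let $c_\alpha\colon[0,\varepsilon_\alpha)\to G$ be a family of smooth curves with $c_\alpha(0)=e$. Let $\fl$ be the subalgebra of $\fg$ generated by the Taylor coefficients at $0$ of the maps $\log c_\alpha$.
\begin{enumerate}
\item[(i)] Suppose that $\fl=\fg$. Let $I_\alpha=(0,\varepsilon_\alpha)$ or, if the curves are analytic, let $I_\alpha$ be any non-empty open subinterval of it. Then, for some indices $\alpha_1,\dots,\alpha_d$, the set $c_{\alpha_1}(I_{\alpha_1})\cdots c_{\alpha_d}(I_{\alpha_d})$ has non-empty interior. In particular, the sets $c_\alpha(I_\alpha)$ generate $G$.
\item[(ii)] If the curves are analytic and $\fl\neq\fg$, they all lie in one proper subgroup of $G$.
\end{enumerate}
\end{lemma}

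\begin{proof}
Put $\eta_\alpha=c_\alpha'c_\alpha^{-1}$. Near $0$, with $Y=\log c_\alpha$, we have
\[
\eta_\alpha=\sum_{j\geq0}\frac{(\ad Y)^jY'}{(j+1)!}.
\]
Thus the coefficient of $\lambda^{k-1}$ in $\eta_\alpha$ is $k$ times that of $\lambda^k$ in $Y$, plus brackets of earlier coefficients of $Y$. By induction, the Taylor coefficients of the $\eta_\alpha$ also generate $\fl$. In case (ii), each $\eta_\alpha$ therefore takes values in $\fl$, and $c_\alpha$ stays in the connected subgroup with Lie algebra $\fl$.

In case (i), the span of $\eta_\alpha(I_\alpha)$ contains all the Taylor coefficients of $\eta_\alpha$ at $0$. So the vectors $\eta_\alpha(\lambda)$, $\lambda\in I_\alpha$, generate $\fg$. Suppose that the set of products $c_{\alpha_1}(I_{\alpha_1})\cdots c_{\alpha_k}(I_{\alpha_k})$ contains a submanifold $\Sigma$ of dimension $k<d$; for $k=0$ take $\Sigma=\{e\}$. The left-invariant fields $q\mapsto q\,\eta_\alpha(\lambda)$ cannot all be tangent to $\Sigma$, because their brackets would be tangent too. Choose $q\in\Sigma$, $\alpha$, and $\lambda\in I_\alpha$ with $q\,\eta_\alpha(\lambda)\notin T_q\Sigma$. The differential at $(q,\lambda)$ of the map $(q,\lambda)\mapsto q\,c_\alpha(\lambda)$ is
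\[
(\delta q,\delta\lambda)\mapsto\bigl(\delta q+q\,\eta_\alpha(\lambda)\,\delta\lambda\bigr)c_\alpha(\lambda),
\]
which has rank $k+1$. After $d$ steps we obtain an open set. A subgroup with non-empty interior equals $G$, since $G$ is connected.
\end{proof}

To compute the Taylor coefficients of the phase we pass to the radial gauge. For $x$ in a small ball, let $Q(x)$ be the value at $t=1$ of the solution of $\dot g=g\,A_{tx}(x)$, $g(0)=e$. The substitution $g=\tilde g\,Q(x)$ replaces $A$ by
\[
\tilde A=QAQ^{-1}-\de Q\,Q^{-1},\qquad\text{which satisfies}\quad \tilde A_x(x)=0 .
\]
It replaces $\Omega_{ij}$ and its covariant derivatives by their images under $\Ad Q$. As $Q(0)=e$, neither the phases of small strokes nor the spaces $\fh_k(s^\star)$ change.

We say that a one-form has \emph{weight} $k$ if its coefficients are homogeneous polynomials of degree $k-1$. The Taylor series of $\tilde A$ is $\sum_{k\geq2}A^k$, where $A^k$ has weight $k$ and $A^k_x(x)=0$. We shall use the following consequence of Euler's identity:
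\begin{equation}\label{euler}
\text{a closed form $\omega$ of weight $k$ with $\omega_x(x)\equiv0$ is zero.}
\end{equation}
Indeed, $\omega=\de f$ with $f$ homogeneous of degree $k$, and $kf(x)=\omega_x(x)$.

Let $V_k\subset\fg$ be the span of the values of $A^k$. Let $\fg_k$ be the span of all iterated brackets of vectors taken from $V_{k_1},\dots,V_{k_j}$, where $j\geq1$ and $k_1+\dots+k_j=k$. Then $V_k\subset\fg_k$ and $[\fg_k,\fg_l]\subset\fg_{k+l}$. Every $\fh_k(s^\star)$ lies in the subalgebra generated by the Taylor coefficients of $\tilde A$, so
\begin{equation}\label{gen}
\text{condition \eqref{H} implies that the spaces $V_k$ generate $\fg$.}
\end{equation}
Moreover,
\begin{equation}\label{ab}
\pi(\fg_k)=\pi(V_k)=\pi(\fh_k(s^\star)).
\end{equation}
The first equality is clear. For the second, note that $\pi$ kills commutators, so $\pi(\fh_k(s^\star))$ is spanned by the coefficients of $\de(\pi A^k)$. By \eqref{euler}, a linear functional annihilates $\de(\pi A^k)$ if and only if it annihilates $\pi A^k$.

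Recall the Magnus expansion \cite{Magnus}. If $\dot g=g\,a(t)$, $g(0)=e$, and $\|a\|_{L^1}$ is small, then
\[
\log g(1)=\int_0^1a\,\de t+\sum_{j\geq2}\int_{0<t_1<\dots<t_j<1}P_j\bigl(a(t_1),\dots,a(t_j)\bigr)\,\de t,
\]
where the $P_j$ are universal multilinear Lie polynomials. In a simply connected nilpotent group the sum is finite and no smallness is needed. We apply this with $a(t)=\tilde A_{\lambda x_u(t)}(\lambda u(t))$. The Taylor series of $\log\Phi(\lambda u)$ is then $\sum_{k\geq2}\lambda^k\Lambda_k(u)$, with
\begin{equation}\label{Lambda}
\Lambda_k(u)=\oint_{x_u}A^k+\sum_{j\geq2}\ \sum_{k_1+\dots+k_j=k}\int P_j\bigl(a_{k_1}(t_1),\dots,a_{k_j}(t_j)\bigr)\,\de t
\end{equation}
and $a_l(t)=A^l_{x_u(t)}(u(t))$. In particular, $\Lambda_k$ is a continuous homogeneous polynomial map from $\cW$ to $\fg_k$.

\begin{definition}
A set $\Gamma\subset\cW$ is \emph{separating} if, for every $k$, each real one-form $\omega$ of weight $k$ with $\oint_{x_u}\omega=0$ for all $u\in\Gamma$ is closed.
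\end{definition}

By Stokes' theorem, $\cW$ itself is separating.

\begin{lemma}\label{lem:sep}
If $\Gamma$ is separating, the subalgebra $\fl$ generated by the vectors $\Lambda_k(u)$, with $k\geq2$ and $u\in\Gamma$, contains every $V_k$.
\end{lemma}

\begin{proof}
Assume that $V_l\subset\fl$ for all $l<k$. The bracket terms in \eqref{Lambda} then belong to $\fl$, so $\oint_{x_u}A^k\in\fl$ for $u\in\Gamma$. Let $\psi\in\fg^*$ vanish on $\fl$. The form $\psi\circ A^k$ has zero integral along the loops of $\Gamma$. It is therefore closed, and hence zero by \eqref{euler}. Thus $V_k\subset\fl$.
\end{proof}

The next lemma is the key step. It shows that the condition $\Lambda_k(u)\in\fg_k$ is the only constraint on finitely many coefficients.

\begin{lemma}\label{lem:free}
For every $N\geq2$, the map $(\Lambda_2,\dots,\Lambda_N)\colon\cW\to\fg_2\times\dots\times\fg_N$ is surjective.
\end{lemma}

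\begin{proof}
Let $\fn=\fg_2\times\dots\times\fg_N$. We make $\fn$ a graded nilpotent Lie algebra as follows: the bracket of vectors in the slots $k$ and $l$ is their bracket in $\fg$, placed in the slot $k+l$, and is zero if $k+l>N$. By the definition of $\fg_k$, the algebra $\fn$ is generated by the spaces $V_k$, each placed in its own slot.

Let $\mathcal N$ be the simply connected group with Lie algebra $\fn$. Consider on $\R^m\times\mathcal N$ the system of the form \eqref{system} given by $F=I$ and by the $\fn$-valued form $\hat A=(A^2,\dots,A^N)$. This form is already in the radial gauge, and its component of weight $k$ is $A^k$, placed in the slot $k$. By Lemma~\ref{lem:sep} with $\Gamma=\cW$, the Taylor coefficients of the logarithms of its phases $\hat\Phi(\lambda u)$ generate $\fn$. By Lemma~\ref{lem:products}, the phases generate $\mathcal N$. But $\hat\Phi(\cW)$ is a group, since loops can be concatenated, reversed, and reparametrized on $[0,1]$. Hence $\hat\Phi(\cW)=\mathcal N$.

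Finally, the slot $k$ of the Magnus expansion in $\mathcal N$ is exactly the right-hand side of \eqref{Lambda}. Thus $\hat\Phi(u)=\exp(\Lambda_2(u),\dots,\Lambda_N(u))$. The claim follows because $\exp\colon\fn\to\mathcal N$ is bijective.
\end{proof}

The last lemma is a version of the transitivity argument of \cite{BJKS}. We include the proof for completeness.

\begin{lemma}\label{lem:semigroup}
If $G$ is of Euclidean type, every subsemigroup of $G$ with non-empty interior equals $G$.
\end{lemma}

\begin{proof}
The interior $U$ is an open semigroup, and so is its projection $U_K$ on $K$. If $\kappa\in U_K$, by compactness the powers $\kappa^{-j}$, $j\geq1$, come arbitrarily close to $\kappa$. So $\kappa^{-j}\in U_K$ for some $j$, and $U_K$ contains the identity. An open semigroup containing the identity of a connected group is the whole group. Hence $U_K=K$, and it suffices to prove that $e\in U$.

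Give $\R^p$ a $K$-invariant inner product, and write $\tau_y$ for the translation by $y$. Since $U_K=K$, the set $U$ contains $\tau_y$ for all $y$ in some ball $B(v,\rho)$. It then does so for all $y\in B(jv,j\rho)$, $j\geq1$. The Haar average of the orbit $Kv$ is a fixed vector, hence zero. Thus $\sum_i\beta_i\kappa_iv=0$ for some finite convex combination with $\kappa_i\in K$.

Choose $g_i,g_i'\in U$ projecting to $\kappa_i$ and $\kappa_i^{-1}$. Then $g_i\tau_yg_i'=\tau_{\kappa_iy+w_i}$, with $w_i$ independent of $y$. Put $j_i=\lfloor T\beta_i\rfloor+1$. Multiplying these elements, we find in $U$ all translations by vectors of the ball with center $\sum_i(j_i\kappa_iv+w_i)$ and radius $\rho\sum_ij_i$. As $T\to\infty$, the center stays bounded and the radius diverges. So the ball eventually contains $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\mathcal G$ be the set of $r$-tuples for which the vectors $\Lambda_k(u_i)$, $k\geq2$, $1\leq i\leq r$, generate $\fg$.

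\emph{Step 1: $\mathcal G$ is not empty.} By Definition~\ref{def:r} and \eqref{ab}, there are $N_0\geq2$ and vectors $v_{k,i}\in\fg_k$, with $k\leq N_0$ and $i\leq r$, whose projections span $\fg/[\fg,\fg]$.

Let $\fg^\infty$ be the intersection of the lower central series of $\fg$. By \eqref{gen}, the $j$-th term of this series is spanned by brackets of length at least $j$ of vectors in the spaces $V_k$. Consequently,
\begin{equation}\label{late}
\fg^\infty\subset\sum_{k>l}\fg_k\qquad\text{for every $l$.}
\end{equation}
We now choose indices $N_0<k_1<k_2<\cdots$ and vectors $v_{k_j,1}\in\fg_{k_j}$ recursively. Let $W$ be the span of the vectors chosen so far in this recursion. If $\fg^\infty\not\subset W$, then by \eqref{late} some $\fg_k$, with $k$ larger than all the previous indices, is not contained in $W$. We take this $k$ as the next index, and pick $v_{k,1}\in\fg_k\setminus W$. Each choice increases $\dim W$, so after at most $d$ choices $\fg^\infty\subset W$. Let $N$ be the largest index used, and set all the remaining $v_{k,i}$, $k\leq N$, equal to zero.

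The subalgebra $\fl$ generated by the $v_{k,i}$ contains $\fg^\infty$ and projects onto $\fg/[\fg,\fg]$. A subalgebra of a nilpotent Lie algebra that projects onto its abelianization is the whole algebra. Applying this to $\fg/\fg^\infty$ gives $\fl=\fg$. By Lemma~\ref{lem:free}, there are waveforms $u_i$ with $\Lambda_k(u_i)=v_{k,i}$ for all $k\leq N$. They form an element of $\mathcal G$.

\emph{Step 2: genericity.} A tuple belongs to $\mathcal G$ if and only if some $d$ iterated brackets of the $\Lambda_k(u_i)$ have non-zero determinant. Each of these determinants is a continuous polynomial on $\cW^r$, so $\mathcal G$ is open. By Step~1, one of them, say $\Delta$, is not identically zero. Its zero set has empty interior, so $\mathcal G$ is dense. Zero-mean trigonometric polynomials are dense in $\cW$. Hence, for all large $M$, the restriction of $\Delta$ to tuples of degree at most $M$ is a non-zero polynomial, and its zero set is negligible.

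\emph{Step 3: properties (a)--(c).} Take a tuple in $\mathcal G$, and apply Lemma~\ref{lem:products}(i) to the curves $c_i(\lambda)=\Phi(\lambda u_i)$. We use the interval $(0,\varepsilon)$ with $\varepsilon$ small or, in the analytic case, the prescribed interval. The products of $d$ phases contain a non-empty open set $O$. For $q\in O$, the set $Oq^{-1}$ is a neighborhood of $e$ made of products of $2d$ factors, and it generates $G$. This proves (a).

If $G$ is of Euclidean type, the semigroup generated by the phases contains $O$, so it equals $G$ by Lemma~\ref{lem:semigroup}. For general $G$, let $u_0$ be a waveform whose loop is the reversal of the concatenation of $x_{u_1},\dots,x_{u_r}$. Then
\[
\Phi(\lambda u_0)\,\Phi(\lambda u_1)\cdots\Phi(\lambda u_r)=e
\]
for every $\lambda$ admissible for $u_1,\dots,u_r$. The inverse of each factor is a product of the others, so inverse factors are no longer needed. This proves (b) and, by the choice of the interval, (c).

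\emph{Step 4: the converse.} Let the system be analytic, and let $\{u_1,\dots,u_j\}$ be steering. Then $j\geq1$, and by Lemma~\ref{lem:products}(ii) the vectors $\Lambda_k(u_i)$ generate $\fg$. Their projections therefore span $\fg/[\fg,\fg]$. By \eqref{ab}, $\pi(\Lambda_k(u_i))\in\pi(\fh_k(s^\star))$, whence $j\geq r_\star$.
\end{proof}

We now show that the bound $\max\{1,b\}$ cannot be lowered on any group.

\begin{example}[optimality]\label{ex:sharp}
Let $G$ be arbitrary and let $E_1,\dots,E_d$ be a basis of $\fg$. Take $\cS=\R^2$, $F=I$, $s^\star=0$, and
\[
\xi_1(s)=-s_2f(s),\qquad \xi_2(s)=s_1f(s),\qquad f(s)=\sum_{j=1}^ds_1^{j-1}s_2^{d-j}E_j .
\]
Then $\Omega_{12}=(d+1)f$ is homogeneous of degree $d-1$. Thus $\fh_{d+1}(0)=\fg$, so \eqref{H} holds, and $\pi(\fh_k(0))=0$ for $k\neq d+1$. Hence $r_\star=\max\{1,b\}$, and by Theorem~\ref{th:main} no smaller set is steering.

Suppose in addition that $b\geq1$ and that $G$ has $\R^b$ as a quotient. The image of $\Phi(\lambda u)$ in $\R^b$ has the form $\lambda^{d+1}w(u)$. At least $b+1$ vectors are needed to span $\R^b$ with non-negative coefficients. So the extra waveform in Theorem~\ref{th:main}(b) cannot be dispensed with in general.
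\end{example}

\begin{remark}
The number $r_\star$ depends on the system, and not only on the group. For $G=\R^d$, $F=I$, $\xi_1=0$, and $\xi_2(s)=\sum_js_1^jE_j$, we have $\fh_{j+1}(0)=\R E_j$ for $1\leq j\leq d$. Thus $r_\star=1$, although $b=d$.
\end{remark}

\begin{remark}
If the system is analytic and $F$ is injective, then \eqref{H} is also necessary for gait controllability at $s^\star$. This is the classical equality of the holonomy algebra and the infinitesimal holonomy algebra of an analytic connection \cite[Chapter~II, \S10]{KN}. For such systems on $\SE(p)$, Corollary~\ref{cor:SE} says that gait controllability is \emph{equivalent} to controllability by the amplitude of one stroke.
\end{remark}

The set $\mathcal G$ depends on the system. Our second theorem identifies the sets of waveforms that do not. We call a waveform \emph{circular} if it has the form $u(t)=y\cos2\pi t+z\sin2\pi t$, with $y,z\in\R^m$ orthonormal.

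\begin{theorem}\label{th:universal}
Let $m\geq2$. A set $\Gamma\subset\cW$ is steering for every system \eqref{system} with $m$ controls that satisfies \eqref{H}, on every connected Lie group, if and only if it is separating. In that case it is also forward steering for every such system on a group of Euclidean type. The set of circular waveforms is separating, and no finite set is.
\end{theorem}

\begin{proof}
If $\Gamma$ is separating, the assertions on steering follow from \eqref{gen} and Lemmas~\ref{lem:sep}, \ref{lem:products}, and~\ref{lem:semigroup}. If it is not, let $\omega$ be a non-closed form of some weight $k$ whose integrals along the loops of $\Gamma$ vanish. The system with $G=\R$, $\cS=\R^m$, $F=I$, and $A=\omega$ satisfies \eqref{H} at $0$. Yet $\Phi(\lambda u)=\lambda^k\oint_{x_u}\omega=0$ for all $u\in\Gamma$.

The space of forms of weight $k$ modulo closed ones has dimension at least $k-1$, as one sees from the forms $x_1^{j}x_2^{k-1-j}\,\de x_2$, $1\leq j\leq k-1$. Hence no finite set is separating.

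For circles, the argument is the polynomial case of the injectivity of the Radon transform over circles through the origin \cite{CQ}. Let $\omega$ have weight $k\geq2$ and zero integral along all circular loops. Identify a plane through $0$ in $\R^m$ with $\mathbb C$. On this plane, $\de\omega$ is the area form times a polynomial $\sum_{p+q=k-2}f_{pq}\zeta^p\bar\zeta^q$. The circular loops in the plane bound the discs $|\zeta-c|<|c|$ with $|c|=1/(2\pi)$, and
\[
\iint_{|\zeta-c|<|c|}\zeta^p\bar\zeta^q
=c^{p+1}\bar c^{\,q+1}\,\pi\sum_{j\geq0}\frac1{j+1}\binom pj\binom qj .
\]
The last sum is positive, and the frequencies $p-q$ in the argument of $c$ are distinct. By Stokes' theorem, all the $f_{pq}$ vanish. As the plane was arbitrary, $(\de\omega)_x(x,\cdot)=0$ for all $x$. Cartan's formula for the Euler field then gives $k\,\de\omega=0$.
\end{proof}

For planar locomotors with two controls, suitable waveforms can usually be written down, and two amplitudes suffice for approximate steering.

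\begin{proposition}\label{prop:planar}
Let $G=\SE(2)$, let $\cS\subset\R^2$ be connected, and let $F=I$. Assume that the system is analytic and satisfies \eqref{H} at every shape. Take $r=1$, and let $\mathcal G$ be the set defined in the proof of Theorem~\ref{th:main}.
\begin{enumerate}
\item[(i)] For every $s^\star$ in an open and dense subset of $\cS$, there is a line through $0$ in $\R^2$ with the following property. If $x_u$ is a simple closed curve enclosing a region whose centroid is off this line, then $u\in\mathcal G$.
\item[(ii)] At any $s^\star$, if $u\in\mathcal G$, then for almost every pair of admissible amplitudes the phases $\Phi(\lambda_1u)$ and $\Phi(\lambda_2u)$ generate a dense subsemigroup of $\SE(2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use two elementary facts about $\mathfrak{se}(2)$. Any two non-commuting elements generate it, and an element that is not a translation commutes only with its own multiples.

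(i) Regard $\Omega=\Omega_{12}$ as a function on $\cS$. It is not everywhere a translation, for otherwise all its covariant derivatives would be translations, against \eqref{H}. Suppose that $[\Omega,\nabla_i\Omega]\equiv0$ for $i=1,2$. On the open set where $\Omega$ is not a translation, each $\nabla_i\Omega$ is a scalar function times $\Omega$. The same then holds for all higher covariant derivatives, again against \eqref{H}. By analyticity, the linear map
\[
\R^2\ni c\mapsto[\Omega,\,c_1\nabla_1\Omega+c_2\nabla_2\Omega](s^\star)
\]
is non-zero for $s^\star$ in an open and dense set. Its kernel is then contained in a line.

Let $x_u$ enclose a region of signed area $\sigma\neq0$ and centroid $c$. There are no bracket terms in \eqref{Lambda} for $k=2,3$, and $\tilde A$ vanishes at $0$. Green's theorem therefore gives
\[
\Lambda_2(u)=\sigma\,\Omega(s^\star),\qquad \Lambda_3(u)=\sigma\,(c_1\nabla_1\Omega+c_2\nabla_2\Omega)(s^\star).
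\]
If $c$ is off the line, these two vectors do not commute, so $u\in\mathcal G$.

(ii) The rotation angle of $\Phi(\lambda u)$ is analytic in $\lambda$. It is not constant, because the $\Lambda_k(u)$ are not all translations. So, for all but countably many $\lambda$, the phase is a rotation by an irrational multiple of $\pi$. Fix such a $\lambda_1$, and let $P$ be the center of the rotation. The phases do not all fix $P$, since $u\in\mathcal G$. By analyticity, only countably many of them do.

Thus, for almost every pair, the two phases are irrational rotations with distinct centers. The closure of the semigroup they generate contains all rotations about either center, and these generate $\SE(2)$.
\end{proof}

\section{The mechanical model}\label{sec:mech}

We consider the planar two-link swimmers of \cite[Section~4]{GMZ}, with only two shape variables. These are the length $a$ of the first link and the deflection $\varphi\in(-\pi,\pi)$ of this link from the straight configuration. The material of the second link moves rigidly. We derive the equations in a frame attached to this material, whose placement is the position $g\in\SE(2)$. The position used in \cite{GMZ}, given by the hinge and the bisector, differs from ours by a shape-dependent right factor. This only conjugates the phases, and does not affect controllability.

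In our frame, the second link is the segment from $(-L,0)$ to the hinge $H=(-\chi a,0)$. Here $\chi=1$ for sliding links, where the total length $L$ is constant, and $\chi=0$ in the other models. The first link consists of the points $H+\varrho\be$, $0\leq\varrho\leq a$, where
\[
\be=(\cos\varphi,\sin\varphi),\qquad\bn=(-\sin\varphi,\cos\varphi).
\]
Relative to the frame, the material point of this link at distance $\varrho$ from the hinge has velocity
\begin{equation}\label{vel}
-\chi\dot a\,(1,0)+w(\varrho,a)\,\dot a\,\be+\varrho\,\dot\varphi\,\bn .
\end{equation}
The function $w$ describes the elongation mechanism. Only its integral $J(a)=\int_0^aw(\varrho,a)\,\de\varrho$ enters the equations. The four models are listed below, where $L_0>0$ is the length of the outer section of the telescopic link.
\[
\begin{array}{l|c|c|c|c}
\text{model}&w(\varrho,a)&J(a)&\chi&\text{range of }a\\ \hline
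\text{stretching}&\varrho/a&a/2&0&a>0\\
\text{sliding}&1&a&1&0<a<L\\
\text{growing}&0&0&0&a>0\\
\text{telescopic}&\mathbf 1_{\{\varrho>L_0\}}&a-L_0&0&a>L_0
\end{array}
\]

In Resistive Force Theory \cite{GH}, the drag density is obtained by multiplying the tangential and normal components of the velocity by constants $C_\parallel,C_\perp>0$. Integrating the drag of \eqref{vel} gives the force $\bef_a\dot a+\bef_\varphi\dot\varphi$, where
\begin{equation}\label{force}
\begin{split}
\bef_a&=C_\parallel J(a)\be-\chi a\,(C_\parallel\cos\varphi\,\be-C_\perp\sin\varphi\,\bn),\\
\bef_\varphi&=\tfrac12C_\perp a^2\,\bn .
\end{split}
\end{equation}
The torque about the origin is $m_a\dot a+m_\varphi\dot\varphi$, where
\begin{equation}\label{torque}
m_a=H\times\bef_a+\tfrac12\chi C_\perp a^2\sin\varphi,\qquad
m_\varphi=H\times\bef_\varphi+\tfrac13C_\perp a^3 .
\end{equation}

We identify $\mathfrak{se}(2)$ with the triples of linear and angular velocities. Let $\cR(a,\varphi)$ be the resistance matrix of the rigid configuration. The balance of forces and torques gives system \eqref{system}, with $s=(a,\varphi)$, $F=I$, and
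\begin{equation}\label{swimmer}
\xi_a=-\cR^{-1}(\bef_a,m_a),\qquad\xi_\varphi=-\cR^{-1}(\bef_\varphi,m_\varphi).
\end{equation}

The entries of $\cR$ are polynomials in $a$, $\cos\varphi$, and $\sin\varphi$. The matrix is positive definite for all $a\geq0$, with $a<L$ in the sliding model. At $a=0$ it is the resistance matrix of a rod,
\[
\cR_0=\begin{pmatrix}C_\parallel L&0&0\\0&C_\perp L&-C_\perp L^2/2\\0&-C_\perp L^2/2&C_\perp L^3/3\end{pmatrix},
\]
which does not depend on $\varphi$. The functions $J$ in the table are polynomials. Hence, in each model, \eqref{swimmer} extends analytically to a connected open set $\widehat\cS\subset\R^2$ that contains both the physical shapes and the segment $a=0$. The added shapes serve only as a device for computing brackets.

\section{Four swimmers with two controls}\label{sec:models}

\begin{theorem}\label{th:swimmers}
Let $C_\perp\geq C_\parallel>0$, and in the sliding model assume that $C_\perp>C_\parallel$. Then each of the four systems \eqref{swimmer} satisfies \eqref{H} at every shape and is totally controllable, that is, any state can be steered to any other. Moreover:
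\begin{enumerate}
\item[(i)] At every shape, every waveform in an open and dense subset of $\cW$ reaches all positions by forward repetition, with amplitudes in any prescribed open interval of admissible values.
\item[(ii)] At every shape in an open and dense set, all but finitely many circular waveforms have this property.
\item[(iii)] For the waveforms in (i) and (ii), forward repetition with only two amplitudes reaches a dense set of positions, for almost every admissible pair.
\end{enumerate}
The sliding model with $C_\perp=C_\parallel$ is not gait controllable at any shape.
\end{theorem}

\begin{proof}
We first verify \eqref{H} at the point $(a,\varphi)=(0,0)$ of $\widehat\cS$. Put
\[
\Omega=\partial_a\xi_\varphi-\partial_\varphi\xi_a+[\xi_a,\xi_\varphi].
\]
By \eqref{force} and \eqref{torque}, in all four models $m_a=O(a^2)$ and
\[
\xi_\varphi=-\tfrac12C_\perp a^2\,\cR_0^{-1}(\bn,0)+O(a^3).
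\]
We claim that, along $a=0$, either $\Omega$ or $\nabla_a\Omega$ equals $-\cR_0^{-1}(\bv(\varphi),0)$, where $\bv(0)$, $\bv'(0)$, and $\bv''(0)$ span $\R^2$.

\emph{Telescopic links.} Here $\xi_a(0,\varphi)=C_\parallel L_0\,\cR_0^{-1}(\be,0)$. So $\Omega(0,\varphi)$ has the stated form, with $\bv=C_\parallel L_0\,\bn$.

In the other three models $\bef_a=a\,\bp(\varphi)$ for some $\bp$. Thus $\xi_a=-a\,\cR_0^{-1}(\bp,0)+O(a^2)$, and
\[
\Omega=-a\,\cR_0^{-1}(C_\perp\bn-\bp',0)+O(a^2).
\]
It follows that $\nabla_a\Omega(0,\varphi)$ has the stated form, with $\bv=C_\perp\bn-\bp'$.

\emph{Stretching links.} Here $\bp=\tfrac12C_\parallel\be$, so $\bv=(C_\perp-\tfrac12C_\parallel)\bn$.

\emph{Growing links.} Here $\bp=0$, so $\bv=C_\perp\bn$.

\emph{Sliding links.} Here $\bp=C_\parallel(1-\cos\varphi)\be+C_\perp\sin\varphi\,\bn$, so
\[
\bv=(C_\perp-C_\parallel)\bigl(\sin\varphi\,\be+(1-\cos\varphi)\bn\bigr).
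\]
Thus $\bv'(0)=(C_\perp-C_\parallel)(1,0)$ and $\bv''(0)=(C_\perp-C_\parallel)(0,3)$.

In the first three cases $\bv$ is a non-zero multiple of $\bn$, and $\bn(0)$, $\bn'(0)$ are independent. The claim is proved.

Since $\xi_\varphi$ vanishes along $a=0$, there we have $\nabla_\varphi=\partial_\varphi$. Therefore $\fh=\sum_{k\geq2}\fh_k(0,0)$ contains $\cR_0^{-1}(1,0,0)$ and $\cR_0^{-1}(0,1,0)$. The first vector is a non-zero translation. The second has angular velocity $6/(C_\perp L^2)\neq0$, so the two do not commute. The space $\fh$ is a subalgebra: the bracket of two invariant fields with no shape component is computed pointwise in $\fg$, and by the Jacobi identity it is a combination of longer brackets of the control fields. Hence $\fh=\mathfrak{se}(2)$.

For analytic fields, the rank of the generated Lie algebra is constant along each orbit \cite[Chapter~5]{AS}. The orbit through $((0,0),e)$ projects onto $\widehat\cS$, because $F=I$ and $\widehat\cS$ is connected. By left invariance, the rank is $5$ on all of $\widehat\cS\times\SE(2)$. This is \eqref{H} at every shape.

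Total controllability follows from \cite[Corollary~2.12]{GMZ}. Statement (i) is Corollary~\ref{cor:SE}. Statements (ii) and (iii) follow from Theorem~\ref{th:main} and Proposition~\ref{prop:planar}, since at most four circular waveforms have their center on a given line through $0$.

Finally, the sliding swimmer is an inextensible wire. If $C_\perp=C_\parallel$, the force balance says that the integral of the velocity along the wire is zero. The centroid is then stationary, as is well known \cite{PL,IHM}, and no gait can produce a non-zero translation.
\end{proof}

\section{Discussion}\label{sec:disc}

The simulations in \cite[Section~5]{GMZ} show that the iteration of a circular stroke gives a bounded, quasi-periodic trajectory. By Theorem~\ref{th:swimmers}, this confinement disappears, at generic shapes, as soon as the amplitude of the stroke may vary. Switching between two generic amplitudes already gives a dense set of positions, and an arbitrarily narrow interval of amplitudes gives all of them.

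The results have three limitations. First, as in \cite[Theorem~2.10]{GMZ}, the matrix $F$ is constant; this is what keeps a stroke closed when its amplitude changes. Second, the degree $M$ from which the last genericity statement of Theorem~\ref{th:main} applies is allowed to depend on the system. Third, we bound the number of strokes only near the starting position and when reversal is permitted. We do not estimate the number of cycles, or the energy, needed to reach a given target by forward strokes.

\end{document}
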